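\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\score}{\operatorname{sc}}

\begin{document}
\title{Full Proportional Justified Representation:\\ From Droop to the Optimal Quota}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{From Droop to the Optimal Quota}
\institute{}
\maketitle

\begin{abstract}
Proportionality axioms for approval-based multiwinner voting promise seats to
groups of voters that are large enough and agree enough. Casey and Elkind showed
that the seven standard axioms remain satisfiable when group size is measured by
the Droop quota. For Full Proportional Justified Representation (FPJR), their
guarantee reads as follows: if more than a $\frac{t}{k+1}$ fraction of the voters
each approve $\ell$ out of the same $t$ candidates, then together they approve
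$\ell$ of the $k$ winners. We determine exactly how far this fraction can be
lowered. It can be replaced by $\frac{M}{k+1-\ell+M}$, where
$M=\max\{\ell,\,t-\ell+1\}$, for all $\ell$ and $t$ at once, and
leximax-Phragm\'en meets the resulting axiom. None of these values can be lowered
further without giving up Droop-PJR, and those with $t\ge 2\ell-1$ cannot be
lowered at all. In particular, voters who each approve a majority of a list of
$2\ell-1$ candidates can be promised $\ell$ seats on the same terms as voters who
are unanimous about $\ell$ candidates. This nearly halves the Droop requirement
for large $\ell$. In polynomial time, the Maximin Support Method attains the
optimal threshold for $t=\ell$ and for $t\ge2\ell$, and comes within one Droop
quota of it in between. The latter guarantee can also be achieved in polynomial
time together with Droop-EJR+.
\end{abstract}

\section{Introduction}
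In multiwinner voting with approval ballots, $n$ voters elect a committee of $k$
candidates. Whether the committee is proportional is usually judged by the
Justified Representation (JR) axiom~\cite{JR} and its extensions PJR, EJR, FPJR,
FJR, PJR+ and EJR+~\cite{PJR,FPJR,FJR,EJRplus}. Each of them sets a {\em quota},
which says how large a group must be before it can claim a given number of seats.
The smaller the quota, the more groups are protected.

These axioms were introduced with the Hare quota $\frac nk$. Casey and
Elkind~\cite{CE} proved that all seven can still be satisfied with the Droop
quota, under which a group needs more than $\frac{n}{k+1}$ voters per candidate.
The Droop quota looks like the end of the road: if there are $k+1$ parties of
equal size, one of them gets no seat.

That example, however, involves only groups whose members vote alike. Two of the
axioms, FPJR and FJR, also protect {\em weakly cohesive} groups. Such a group puts
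forward a list of $t$ candidates, and each member approves at least $\ell$ of
them. It is then owed $\ell$ seats, but it must be large enough to pay for all $t$
candidates. The group is thus charged one extra quota for each of the $t-\ell$
additional names on its list. We ask how much of this surcharge is necessary. For
FPJR we give an exact answer: the first $\ell-1$ additional names are free.

\subsection{Our Contribution}
For $\ell\in[k]$ and a real number $M>0$, let
$\varphi_\ell(M)=\frac{M}{k+1-\ell+M}$. Define
\[
q^*(\ell,t)=\varphi_\ell\bigl(\max\{\ell,\,t-\ell+1\}\bigr)=
\begin{cases}
\dfrac{\ell}{k+1} & \text{if } \ell\le t\le 2\ell-1,\\[2ex]
\dfrac{t-\ell+1}{k+t-2\ell+2} & \text{if } t\ge 2\ell-1.
\end{cases}
\]
Consider any version of FPJR in which the required fraction of voters is a
function of $k$, $\ell$ and $t$, and is at most the Droop value $\frac{\ell}{k+1}$
when $t=\ell$. Our main result (Theorem~\ref{thm:main}) is that such an axiom is
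satisfiable in every election if and only if this function is at least $q^*$
everywhere. So this family has a unique strongest satisfiable member, and no
trade-offs between different pairs $(\ell,t)$ arise. The threshold $q^*(\ell,t)$
is strictly below the Droop threshold $\frac t{k+1}$ whenever $t>\ell$. At
$t=2\ell-1$ it is smaller by a factor of $2-\frac1\ell$.

Table~\ref{tbl:results} lists our results. Section~\ref{sec:fpjr} proves the lower
bound and shows that leximax-Phragm\'en matches it. The key step is a Hall-type
lemma (Lemma~\ref{lem:select}), which says that a weakly cohesive group can buy
$\ell$ candidates from its list with far less money than the whole list costs.

Since leximax-Phragm\'en is NP-hard to compute, Section~\ref{sec:poly} turns to
polynomial-time rules. The Maximin Support Method attains $q^*(\ell,t)$ unless
$\ell<t<2\ell$, and in that range it needs less than one additional Droop quota.
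Using it to complete the Droop variant of the Method of Equal Shares gives the
same guarantee together with Droop-EJR+. We do not know whether $q^*$ itself can
be attained in polynomial time.

Section~\ref{sec:fjr} shows that FJR has no comparable slack when $t$ is a
multiple of $\ell$ and $k$ is large. Appendix~\ref{app:neg} shows that for
$t>\ell\ge2$ our guarantees follow neither from priceability nor from the Droop
core.

\begin{table}[ht]
\caption{The fraction of voters that a group must exceed in order to be sure of
collectively approving $\ell$ winners, if each member approves $\ell$ candidates
from a list of $t$. The example has $k=19$, $\ell=5$ and $t=9$.}
\label{tbl:results}
\centering
\begin{tabular}{@{}l@{\quad}l@{\quad}c@{\quad}l@{}}
\toprule
 & Threshold & Example & Reference\\ \midrule
Droop-FPJR & $t/(k+1)$ & $45\%$ & \cite{CE}\\
SeqPhragm\'en, Droop MES ($t>\ell$) & at least $\varphi_\ell(t)$ & $37.5\%$ & Pr.~\ref{prop:old}\\
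Maximin Support Method & at most $\varphi_\ell(\max\{t-\ell+1,\,\ell-1+t/\ell\})$ & $27.9\%$ & Cor.~\ref{cor:mms}\\
Droop MES with maximin completion & at most $\varphi_\ell(\max\{t-\ell+1,\,\ell-1+t/\ell\})$ & $27.9\%$ & Cor.~\ref{cor:mes}\\
Leximax-Phragm\'en & exactly $q^*(\ell,t)$ & $25\%$ & Th.~\ref{thm:lower}, \ref{thm:leximax}\\
Any rule satisfying Droop-PJR & at least $q^*(\ell,t)$ & $25\%$ & Th.~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}
Weakly cohesive groups are due to Peters et al.~\cite{FJR}. Kalayc{\i} et
al.~\cite{FPJR} introduced FPJR and derived it from priceability~\cite{MES}. The
work closest to ours is that of Casey and Elkind~\cite{CE}, who proved that
priceable size-$k$ committees provide Droop-FPJR. Our proof of
Theorem~\ref{thm:saturated} builds on the count of unspent money used in these two
papers. As in~\cite{CE}, we bound the price of a seat by looking at the voters
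outside the group. Their argument in fact yields the threshold $\varphi_\ell(t)$,
and Proposition~\ref{prop:old} shows that priceability yields nothing better.

Janson~\cite{Janson} studies the smallest fraction of voters that can be sure of
$\ell$ seats. His scenarios include PJR and EJR, but predate weak cohesiveness.
The two-party argument in Theorem~\ref{thm:lower}(b) is classical and can be found
in his work. Becker and Frank~\cite{BF} go below the Droop quota for JR, EJR and
EJR+ by optimizing the quota for each election separately, whereas our thresholds
hold in all elections. G\"olz and Yaghoubizade~\cite{GY} show that FPJR coincides
with PJR if candidates can be elected repeatedly. More recently, Becker et
al.~\cite{BGP} proved that the Droop core is non-empty and that a committee in it
can be found in polynomial time. The Droop core implies Droop-FJR, and hence
Droop-FPJR, but it still charges a group for every candidate on its list.

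Brill et al.~\cite{Phragmen} analyze Phragm\'en's rules, and show that
leximax-Phragm\'en satisfies PJR and is NP-hard to compute. The Maximin Support
Method is due to S\'anchez-Fern\'andez et al.~\cite{MMS}. Cevallos and
Stewart~\cite{CS} show that it approximates the maximin support objective within a
constant factor, while SeqPhragm\'en does not. Our results separate these two
rules by a justified representation axiom as well.

\section{Preliminaries}
An {\em election} $(C,N,\mathcal A,k)$ consists of a set $C$ of at least $k$
candidates, a set $N$ of $n\ge1$ voters, a list $\mathcal A=(A_i)_{i\in N}$ of
ballots $A_i\subseteq C$, and a target size $k\ge1$. An {\em outcome} is a set of
at most $k$ candidates, and a {\em committee} is a set of exactly $k$ candidates.
For $c\in C$, $X\subseteq C$ and $S\subseteq N$ we write
\[
N_c=\{i\in N: c\in A_i\},\qquad N(X)=\bigcup_{c\in X}N_c,\qquad
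A(S)=\bigcup_{i\in S}A_i .
\]
Given an outcome $W$, we let $W_S=W\cap A(S)$.

\subsection{Voting Rules}
A voting rule maps each election to one or more outcomes. We define the individual
rules where we analyze them. All of them can be described in terms of voters who
buy candidates, so the following notion will be used throughout.

\begin{definition}[Affordability]
Let $S\subseteq N$ and $p>0$. A set $X\subseteq C$ is {\em $p$-affordable by $S$}
if $|N(Y)\cap S|\ge p|Y|$ for all $Y\subseteq X$.
\end{definition}

Subsets of affordable sets are affordable. By the weighted form of Hall's theorem
(equivalently, by the max-flow min-cut theorem), $X$ is $p$-affordable by $S$ if
and only if the voters in $S$ can pay exactly $p$ for each member of $X$, with
each voter spending at most $1$ in total and paying only for candidates she
approves.

\subsection{Representation Axioms}
Fix $k$. A {\em quota function} $q$ assigns a real number $q(\ell,t)\ge0$ to each
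pair of integers with $\ell\in[k]$ and $t\ge\ell$.

\begin{definition}[$q$-FPJR and $q$-FJR]
A non-empty group $S\subseteq N$ {\em backs} $(\ell,T)$, where $\ell\in[k]$ and
$T\subseteq C$, if $|A_i\cap T|\ge\ell$ for all $i\in S$. An outcome $W$ provides
{\em $q$-FPJR} if $|W_S|\ge\ell$ whenever $S$ backs $(\ell,T)$ and
$|S|>q(\ell,|T|)\cdot n$. It provides {\em $q$-FJR} if, under the same conditions,
some $i\in S$ has $|A_i\cap W|\ge\ell$.
\end{definition}

The choice $q(\ell,t)=\frac{t}{k+1}$ gives Droop-FPJR and Droop-FJR~\cite{CE}.
Restricting Droop-FPJR to $|T|=\ell$ gives {\em Droop-PJR}. We call an axiom
{\em satisfiable} if every election with target size $k$ has an outcome that
provides it. A rule {\em satisfies} an axiom if all of its outputs provide it.

\begin{definition}[Droop-EJR+~\cite{EJRplus,CE}]
An outcome $W$ provides {\em Droop-EJR+} if for all $\ell\in[k]$ and
$c\in C\setminus W$, every group $S\subseteq N_c$ with $|S|>\frac{\ell n}{k+1}$
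contains a voter $i$ with $|A_i\cap W|\ge\ell$.
\end{definition}

The function $\varphi_\ell$ is increasing, and $\varphi_\ell(\ell)=\frac\ell{k+1}$.
Clearing denominators gives the following equivalence, which compares the group
with the rest of the electorate in the manner of the D'Hondt method:
\begin{equation}\label{eq:dhondt}
|S|>\varphi_\ell(M)\cdot n
\quad\Longleftrightarrow\quad
\frac{|S|}{M}>\frac{n-|S|}{k+1-\ell}.
\end{equation}

\section{Full Proportional Justified Representation}\label{sec:fpjr}
This section establishes our main result.

\begin{theorem}\label{thm:main}
Let $q$ be a quota function with $q(j,j)\le\frac{j}{k+1}$ for all $j\in[k]$. Then
$q$-FPJR is satisfiable if and only if $q(\ell,t)\ge q^*(\ell,t)$ for all
$\ell\in[k]$ and $t\ge\ell$.
\end{theorem}

Necessity follows from Theorem~\ref{thm:lower}, and sufficiency from
Theorem~\ref{thm:leximax}.

\subsection{Lower Bounds}
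The two branches of $q^*$ come from two different elections. In the first, the
ballots form a sunflower: all voters share $\ell-1$ candidates and disagree about
the last one. The second has two parties.

\begin{theorem}\label{thm:lower}
Let $\ell\in[k]$ and $t\ge\ell$, and suppose that $q$-FPJR is satisfiable. Then
\begin{enumerate}
\item[(a)] $q(\ell,t)\ge\varphi_\ell(t-\ell+1)$;
\item[(b)] if $q(k+1-\ell,\,k+1-\ell)\le\frac{k+1-\ell}{k+1}$, then also
$q(\ell,t)\ge\frac{\ell}{k+1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $r=t-\ell+1$ and $n=k+1-\ell+r$. The candidates are a set $O$ of size
$\ell-1$ and $n$ further candidates $d_1,\dots,d_n$. Voter $i$ approves
$O\cup\{d_i\}$.

Consider any outcome $W$, and let $o=|W\cap O|$. At least
$n-(k-o)=r-(\ell-1-o)$ voters $i$ have $d_i\notin W$. Hence there is a group $S$
of exactly $r$ voters, at most $\ell-1-o$ of whom have $d_i\in W$. For this group,
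$|W_S|\le\ell-1$. On the other hand, $S$ backs $(\ell,T)$ for the set
$T=O\cup\{d_i:i\in S\}$, which has size $t$. So $W$ can provide $q$-FPJR only if
$q(\ell,t)\ge\frac rn=\varphi_\ell(r)$.

(b) Suppose that $q(\ell,t)<\frac{\ell}{k+1}$, and pick a rational $\sigma$
strictly between these two numbers. Let a $\sigma$ fraction of the voters approve
the same $t$ candidates, and let all other voters approve a disjoint set of
$k+1-\ell$ candidates. The first group is owed $\ell$ winners. The second makes up
a fraction $1-\sigma>\frac{k+1-\ell}{k+1}$ of the voters, so it is owed
$k+1-\ell$ winners. This is $k+1$ winners in total, a contradiction. \qed
\end{proof}

Since $\varphi_\ell$ is increasing, $q^*(\ell,t)$ is the larger of the two bounds.
For $t\ge2\ell-1$ it equals the bound in (a), which makes no assumption on the
other values of $q$.

\subsection{Leximax-Phragm\'en}
We now show that a single rule meets all of these bounds simultaneously.

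\begin{definition}[Leximax-Phragm\'en~\cite{Phragmen}]
A {\em load distribution} for a committee $W$ splits one unit of load for each
$c\in W$ among the voters in $N_c$. The {\em load} of a voter is the total amount
she receives. {\em Leximax-Phragm\'en} considers all committees and all of their
load distributions, sorts the voters' loads in non-increasing order, and outputs
the committees that achieve the lexicographically smallest vector. If fewer than
$k$ candidates are approved by anyone, it selects all of them and fills the
remaining seats arbitrarily.
\end{definition}

We first prove a lemma about the purchasing power of a group on its own. The
obvious approach is to buy popular candidates one at a time and to fix the
payments along the way. In the sunflower election this leaves the remaining money
spread over all petals, so that none of them can pay for its own candidate. The
lemma instead lets the group rearrange its payments after each purchase. The
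weighting in its proof is in the style of the Motzkin--Conway proof of the de
Bruijn--Erd\H{o}s theorem (see~\cite{AZ}).

\begin{lemma}\label{lem:select}
Suppose that $S$ backs $(\ell,T)$. Let $M=\max\{\ell,\,|T|-\ell+1\}$ and
$p=|S|/M$. Then every inclusion-maximal subset of $T$ that is $p$-affordable by
$S$ has at least $\ell$ elements.
\end{lemma}

\begin{proof}
If $|T|<2\ell-1$, add candidates that nobody approves to $T$ until
$|T|=2\ell-1$. This changes neither $M$ nor the affordable sets. We may therefore
assume that $|T|=M+\ell-1$. Each voter in $S$ then disapproves at most $M-1$
members of $T$.

Assume for contradiction that $L\subseteq T$ is a maximal affordable set with
$|L|\le\ell-1$. Let $D=T\setminus L$, so that $|D|\ge M$. For $i\in S$, let
$m_i=|D\setminus A_i|$.

Fix $c\in D$. As $L\cup\{c\}$ is not affordable, some $X_c\subseteq L\cup\{c\}$
has $|N(X_c)\cap S|<p|X_c|$. As $L$ is affordable, we have $c\in X_c$. Let
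$G_c=S\setminus N(X_c)$. Since $|S|=pM$ and $|X_c|\le\ell\le M$, we get
\begin{equation}\label{eq:G}
|G_c|>p\,(M-|X_c|)\ge0 .
\end{equation}
A voter $i\in G_c$ disapproves $c$, and she also disapproves the $|X_c|-1$ members
of $X_c\cap L$. Therefore
\begin{equation}\label{eq:m}
1\le m_i\le (M-1)-(|X_c|-1)=M-|X_c| .
\end{equation}
By~\eqref{eq:G} the set $G_c$ is non-empty, so $M-|X_c|\ge1$.
Combining~\eqref{eq:G} and~\eqref{eq:m}, we obtain
\[
\sum_{i\in G_c}\frac1{m_i}\ge\frac{|G_c|}{M-|X_c|}>p .
\]
Now sum over $c\in D$. A voter $i$ belongs to $G_c$ only if she disapproves $c$,
so she belongs to at most $m_i$ of these sets and contributes at most $1$ in
total. Hence
\[
p\,|D|<\sum_{c\in D}\sum_{i\in G_c}\frac1{m_i}\le|S|=pM,
\]
which contradicts $|D|\ge M$. \qed
\end{proof}

For $|T|=2\ell-1$ the lemma has a simple reading. If every voter in $S$ approves a
majority of $T$, then $S$ can be split (fractionally) into $\ell$ equal parts and
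the parts assigned to distinct candidates, so that each part unanimously approves
its candidate.

\begin{theorem}\label{thm:leximax}
Leximax-Phragm\'en satisfies $q^*$-FPJR.
\end{theorem}

\begin{proof}
If fewer than $k$ candidates are approved, the output $W$ has $W_S=A(S)$ for every
group $S$, and the claim is immediate. Otherwise, fix an output $W$ together with
an optimal load distribution, and let $\lambda$ be the largest load. Assume for
contradiction that $S$ backs $(\ell,T)$, that $|S|>q^*(\ell,|T|)\cdot n$, and that
$|W_S|\le\ell-1$. Let $M=\max\{\ell,|T|-\ell+1\}$.

The set $W\setminus W_S$ has at least $k+1-\ell\ge1$ members, and their load falls
entirely on $N\setminus S$. Thus $S\ne N$, and by~\eqref{eq:dhondt},
\[
\lambda\ge\frac{k+1-\ell}{n-|S|}>\frac{M}{|S|}.
\]
Let $i^*$ be a voter with load $\lambda$. If she carries positive load for some
member of $W\setminus W_S$, let $z$ be such a member. Otherwise, let $z$ be any
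member of $W\setminus W_S$. In both cases, $i^*$ carries positive load for some
candidate in $W_S\cup\{z\}$.

By Lemma~\ref{lem:select}, there is a set $L\subseteq T$ of size $|W_S|+1\le\ell$
that is $\frac{|S|}{M}$-affordable by $S$. Scaling the payments shows that the
load of $L$ can be placed on $S$ so that no voter receives more than
$\frac M{|S|}$. Every member of $L$ is approved by someone in $S$, so $L$ is
disjoint from $W\setminus W_S$. Hence
\[
W'=\bigl(W\setminus(W_S\cup\{z\})\bigr)\cup L
\]
has exactly $k$ members. Distribute the load of $L$ as just described, and the
load of the other members of $W'$ as before.

Voters in $S$ carry no load for $W\setminus W_S$, so their new loads are at most
$\frac M{|S|}<\lambda$. The load of a voter outside $S$ does not increase. If
$i^*\notin S$, her load strictly decreases, by the choice of $z$. Consequently no
new load exceeds $\lambda$, and strictly fewer voters than before have load
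$\lambda$. The new load vector is lexicographically smaller, a contradiction. \qed
\end{proof}

\section{Polynomial-Time Rules}\label{sec:poly}
The proof of Theorem~\ref{thm:leximax} replaces all of a group's winners at once.
We will now see that adding candidates one at a time, and never removing any, is
almost as good. Define
\[
M^\dagger(\ell,t)=\max\Bigl\{t-\ell+1,\ \ell+\frac{t-\ell}{\ell}\Bigr\},
\qquad
q^\dagger(\ell,t)=\varphi_\ell\bigl(M^\dagger(\ell,t)\bigr).
\]
The first term in the maximum minus the second equals
$(t-2\ell)(1-\frac1\ell)$. It follows that
\begin{equation}\label{eq:gap}
q^\dagger(\ell,t)=q^*(\ell,t)\ \text{ if $t=\ell$ or $t\ge2\ell$},
\qquad
q^\dagger(\ell,t)<q^*(\ell,t)+\frac1{k+1}\ \text{ if $\ell<t<2\ell$}.
\end{equation}
For the second statement, note that in this range $q^*(\ell,t)=\frac\ell{k+1}$ and
$q^\dagger(\ell,t)=\frac{\ell+\delta}{k+1+\delta}$, where
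$\delta=\frac{t-\ell}{\ell}<1$.

\subsection{Maximin Support Method}
For $W\subseteq C$ and $c\in C\setminus W$, define the {\em support} of $W$ and
the {\em score} of $c$ by
\[
\supp(W)=\min_{\varnothing\ne Y\subseteq W}\frac{|N(Y)|}{|Y|},
\qquad
\score(c\mid W)=\min_{Y\subseteq W}\frac{|N(Y\cup\{c\})|}{|Y|+1},
\]
with $\supp(\varnothing)=\infty$. The support is the highest price at which $N$
can afford $W$. The score of $c$ can only decrease as $W$ grows, and
\begin{equation}\label{eq:supp}
\supp(W\cup\{c\})=\min\{\supp(W),\ \score(c\mid W)\}.
\end{equation}

\begin{definition}[Maximin Support Method (MMS)~\cite{MMS}]
{\em MMS} starts with $W=\varnothing$ and, while $|W|<k$, adds a candidate
$c\notin W$ that maximizes $\supp(W\cup\{c\})$.
\end{definition}

We will use a variant that can start from any outcome.

\begin{definition}[Maximin completion]
The {\em maximin completion} of an outcome $W_0$ starts with $W=W_0$ and, while
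$|W|<k$, adds a candidate $c\notin W$ that maximizes $\score(c\mid W)$. A committee
$W$ is {\em saturated} if $\score(c\mid W)\le\supp(W)$ for all $c\notin W$.
\end{definition}

Scores can be computed in polynomial time. To test whether $\score(c\mid W)\ge p$,
join a source to each member of $W$ with capacity $p$, and to $c$ with infinite
capacity. Join each of these candidates to its supporters with infinite capacity,
and each voter to a sink with capacity $1$. The minimum cut has value
$\min_{Y\subseteq W}\bigl(p|W\setminus Y|+|N(Y\cup\{c\})|\bigr)$, which is at least
$p(|W|+1)$ exactly when $\score(c\mid W)\ge p$. It suffices to test the fractions
$p=a/b$ with $0\le a\le n$ and $1\le b\le|W|+1$.

\begin{lemma}\label{lem:completion}
If $\supp(W_0)\ge\frac n{k+1}$, then every maximin completion of $W_0$ is
saturated. Moreover, MMS coincides with the maximin completion of $\varnothing$.
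\end{lemma}

\begin{proof}
Let $c_1,\dots,c_h$ be the added candidates, and let
$W_j=W_0\cup\{c_1,\dots,c_j\}$. For $1\le a\le j$ and $c\notin W_j$ we have
$\score(c\mid W_j)\le\score(c\mid W_{a-1})\le\score(c_a\mid W_{a-1})$. Applying
\eqref{eq:supp} repeatedly, we conclude that
\[
\min\{\supp(W_0),\ \score(c\mid W_j)\}\le\supp(W_j)
\qquad\text{for all } 0\le j\le h \text{ and } c\notin W_j .
\]
For $j=h$, taking $Y=W_h$ in the definition of the score gives
$\score(c\mid W_h)\le\frac{n}{k+1}\le\supp(W_0)$. Hence $W_h$ is saturated.

If $W_0=\varnothing$, the displayed inequality gives
$\score(c\mid W_j)\le\supp(W_j)$ at every step. By~\eqref{eq:supp},
$\supp(W_j\cup\{c\})=\score(c\mid W_j)$, so by induction the two procedures have
the same choices at every step. \qed
\end{proof}

In a priceable committee, the supporters of each loser have little money left. In
a saturated committee we can say more. Some of the winners can be refunded in
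full, and even then the supporters of each of the remaining candidates, elected or
not, have little money left.

\begin{theorem}\label{thm:saturated}
Every saturated committee provides $q^\dagger$-FPJR.
\end{theorem}

\begin{proof}
Let $W$ be saturated, and let $p=\supp(W)$. If $p=0$, then every $c\notin W$ has
score $0$ and hence no supporters, so the claim is immediate. Assume that $p>0$,
and fix payments in which each member of $W$ receives exactly $p$ from its
supporters and each voter spends at most $1$.

For each $c\notin W$, choose $Y_c\subseteq W$ with
$|N(Y_c\cup\{c\})|\le p(|Y_c|+1)$. Let $U$ be the union of the sets $Y_c$, and let
$R=W\setminus U$. For $i\in N$, let $b_i\ge0$ be $1$ minus the amount that $i$
pays for candidates in $U$. All payments for $Y_c$ come from $N(Y_c\cup\{c\})$, so
\[
\sum_{i\in N(Y_c\cup\{c\})}b_i\le|N(Y_c\cup\{c\})|-p|Y_c|\le p .
\]
Every candidate outside $R$ belongs to one of the sets $Y_c\cup\{c\}$. Therefore
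\begin{equation}\label{eq:left}
\sum_{i\in N_d}b_i\le p\qquad\text{for all } d\in C\setminus R .
\end{equation}

Now suppose that $S$ backs $(\ell,T)$ and $|W_S|\le\ell-1$. Let $t=|T|$. We have to
show that $|S|\le q^\dagger(\ell,t)\cdot n$. Define
\[
O=T\cap A(S)\cap R,\qquad T'=(T\cap A(S))\setminus R,\qquad s=\ell-|O| .
\]
Since $O\subseteq W_S\setminus U$, we have $1\le s\le\ell$ and
$|W_S\cap U|\le s-1$. Voters in $S$ pay only for members of $W_S$, so
$\sum_{i\in S}b_i\ge|S|-p(s-1)$. Each of them approves at least $s$ members of
$T'$, and $|T'|\le t-|O|=t-\ell+s$. Using~\eqref{eq:left}, we obtain
\[
s\bigl(|S|-p(s-1)\bigr)\le s\sum_{i\in S}b_i
\le\sum_{d\in T'}\sum_{i\in N_d}b_i\le p\,(t-\ell+s).
\]
This rearranges to $\frac{|S|}{p}\le s+\frac{t-\ell}{s}$. The right-hand side is
convex in $s$, so on $[1,\ell]$ it is largest at an endpoint, and hence it is at
most $M^\dagger(\ell,t)$.

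Finally, $W\setminus W_S$ has at least $k+1-\ell$ members, and all of their
supporters lie outside $S$. Thus
\[
\frac{|S|}{M^\dagger(\ell,t)}\le p\le\frac{n-|S|}{k+1-\ell},
\]
and~\eqref{eq:dhondt} gives $|S|\le q^\dagger(\ell,t)\cdot n$. \qed
\end{proof}

Combining Lemma~\ref{lem:completion}, Theorem~\ref{thm:saturated}
and~\eqref{eq:gap}, we obtain the following result.

\begin{corollary}\label{cor:mms}
MMS satisfies $q^\dagger$-FPJR. In particular, it attains the optimal threshold
$q^*(\ell,t)$ whenever $t=\ell$ or $t\ge2\ell$.
\end{corollary}

The restriction on $t$ cannot be dropped: Proposition~\ref{prop:mms} in the
appendix gives an election in which MMS misses $q^*(2,3)$.

\subsection{Equal Shares with Maximin Completion}
FPJR speaks only about the winners that a group approves collectively. We now show
that the threshold $q^\dagger$ is compatible with the guarantee to individual
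members given by Droop-EJR+.

\begin{definition}[Droop MES~\cite{MES,CE}]
Each voter has a budget of $1$, and each candidate costs
$\gamma=\frac{kn+1}{k(k+1)}$. The cost of a candidate is shared equally by its
supporters, except that a supporter who cannot pay her share pays all that she has
left. The rule repeatedly buys an unelected candidate for which the largest
individual payment is smallest, and stops when no further candidate can be paid
for.
\end{definition}

Up to a change of currency, this is the Method of Equal Shares with cost
$\frac nk$ and budget $\frac{(k+1)n}{kn+1}$. It runs in polynomial time. Casey and
Elkind~\cite[Theorem~3]{CE} prove that it selects at most $k$ candidates and
satisfies Droop-EJR+.

\begin{corollary}\label{cor:mes}
Droop MES followed by maximin completion runs in polynomial time, and satisfies
both Droop-EJR+ and $q^\dagger$-FPJR.
\end{corollary}

\begin{proof}
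Let $W_0$ be the output of Droop MES. Adding candidates preserves Droop-EJR+,
since it removes no winner from any ballot and creates no new loser. The payments
made by Droop MES show that $\supp(W_0)\ge\gamma>\frac n{k+1}$. By
Lemma~\ref{lem:completion} the completed committee is saturated, so
Theorem~\ref{thm:saturated} applies. \qed
\end{proof}

\section{Full Justified Representation}\label{sec:fjr}
It is natural to ask whether the other axioms have similar slack. For PJR, EJR,
PJR+ and EJR+ they do not. Take the election from Theorem~\ref{thm:lower}(b) and
give each party $k+1$ candidates. It shows that the threshold for $\ell$ seats
cannot be lowered while the Droop threshold for $k+1-\ell$ seats is kept. For JR,
the example with $k+1$ equal parties applies. This leaves FJR, which protects the
same groups as FPJR.

\begin{proposition}\label{prop:fjr}
If $q$-FJR is satisfiable and $t$ is a multiple of $\ell$, then
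$q(\ell,t)\ge\frac{t}{k+t}$.
\end{proposition}

\begin{proof}
Let $t=h\ell$, and take $\lfloor k/\ell\rfloor+h$ voters with pairwise disjoint
ballots of size $\ell$. In any outcome, at least $h$ voters approve fewer than
$\ell$ winners. Any $h$ of them back $(\ell,T)$, where $T$ is the union of their
ballots and has size $t$. They make up a fraction
$\frac{h}{\lfloor k/\ell\rfloor+h}\ge\frac t{k+t}$ of the voters. \qed
\end{proof}

For example, at $t=2\ell$ the optimal FPJR threshold is $\frac{\ell+1}{k+2}$,
whereas FJR needs at least $\frac{2\ell}{k+2\ell}$. The two axioms have the same
Droop threshold, but for $k\gg\ell\gg1$ their optimal thresholds at this point
differ by a factor of about two.

\section{Conclusions and Future Work}
We have determined how far the Droop version of FPJR can be strengthened by
lowering its thresholds. There is a unique optimum, $q^*$, and leximax-Phragm\'en
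attains it. A group that claims $\ell$ seats pays nothing extra for disagreement
as long as its list has fewer than $2\ell$ names.

Two questions remain open, and both concern only the range $\ell<t<2\ell$, where
$q^\dagger$ exceeds $q^*$ by less than one Droop quota. The first is whether a
committee providing $q^*$-FPJR can be found in polynomial time. The second is
whether $q^*$-FPJR is always compatible with Droop-EJR+. It would also be
interesting to find the counterpart of Lemma~\ref{lem:select} for candidates with
unequal costs, as in participatory budgeting.

\begin{thebibliography}{99}
\bibitem{AZ} Aigner, M., Ziegler, G.M.: Proofs from THE BOOK, 6th edn. Springer (2018)
\bibitem{JR} Aziz, H., Brill, M., Conitzer, V., Elkind, E., Freeman, R., Walsh, T.:
Justified representation in approval-based committee voting. Social Choice and
Welfare 48(2), 461--485 (2017)
\bibitem{BF} Becker, P., Frank, F.: On minimal achievable quotas in multiwinner
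voting. arXiv:2510.19620 (2025)
\bibitem{BGP} Becker, P., Greger, M., Peters, D.: Existence of the core in
approval-based committee elections. arXiv:2609.11912 (2026)
\bibitem{Phragmen} Brill, M., Freeman, R., Janson, S., Lackner, M.: Phragm\'en's
voting methods and justified representation. Mathematical Programming 203 (2024)
\bibitem{EJRplus} Brill, M., Peters, J.: Robust and verifiable proportionality
axioms for multiwinner voting. In: ACM EC (2023)
\bibitem{CE} Casey, M.M., Elkind, E.: Justified representation: From Hare to Droop.
arXiv:2508.00811 (2025)
\bibitem{CS} Cevallos, A., Stewart, A.: A verifiably secure and proportional
committee election rule. In: ACM AFT (2021)
\bibitem{GY} G\"olz, P., Yaghoubizade, H.: Approval-based apportionment: Like
portioning, approximately like committee voting. arXiv:2608.27605 (2026)
\bibitem{Janson} Janson, S.: Thresholds quantifying proportionality criteria for
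election methods. arXiv:1810.06377 (2018)
\bibitem{FPJR} Kalayc{\i}, Y.H., Liu, J., Kempe, D.: Full proportional justified
representation. In: AAMAS (2025)
\bibitem{FJR} Peters, D., Pierczy\'nski, G., Skowron, P.: Proportional
participatory budgeting with additive utilities. In: NeurIPS (2021)
\bibitem{MES} Peters, D., Skowron, P.: Proportionality and the limits of welfarism.
In: ACM EC (2020)
\bibitem{PJR} S\'anchez-Fern\'andez, L., Elkind, E., Lackner, M., Fern\'andez, N.,
Fisteus, J.A., Basanta Val, P., Skowron, P.: Proportional justified
representation. In: AAAI (2017)
\bibitem{MMS} S\'anchez-Fern\'andez, L., Fern\'andez Garc\'ia, N., Fisteus, J.A.,
Brill, M.: The maximin support method: An extension of the D'Hondt method to
approval-based multiwinner elections. Mathematical Programming 203 (2024)
\end{thebibliography}

\appendix
\section{Negative Results}\label{app:neg}
Our first example explains why we did not rely on priceability or on the core. We
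recall two definitions. Under {\em SeqPhragm\'en}~\cite{Phragmen}, voters earn
money at unit rate. As soon as the supporters of an unelected candidate jointly
hold one unit, they spend it on that candidate, and the rule stops after $k$
purchases. Its outputs are priceable~\cite{MES}. A committee $W$ is in the
{\em Droop core} if there are no non-empty $S'\subseteq N$ and $T'\subseteq C$ such
that $|S'|>\frac{|T'|n}{k+1}$ and $|A_i\cap T'|>|A_i\cap W|$ for all $i\in S'$.

\begin{proposition}\label{prop:old}
Let $\ell\in[k]$ and $t>\ell$, and let $\sigma$ be a rational number with
$0<\sigma<\varphi_\ell(t)$. There are an election, a group $S$ of $\sigma n$ voters
that backs $(\ell,T)$ with $|T|=t$, and a committee $W$ with $|W_S|=\ell-1$, such
that $W$ is the unique output of SeqPhragm\'en, contains every output of Droop
MES, and is in the Droop core.
\end{proposition}

\begin{proof}
Let $r=t-\ell+1\ge2$, and choose $n$ so that $\sigma n$ is a multiple of $r$. Split
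$S$ into $r$ equal blocks. Block $j$ approves $O\cup\{d_j\}$, where $|O|=\ell-1$.
The voters outside $S$ approve a set $Z$ of $k+1-\ell$ other candidates. Let
$T=O\cup\{d_1,\dots,d_r\}$ and $W=O\cup Z$. Note that
$|S|<\varphi_\ell(t)\,n\le\frac{tn}{k+1}$.

Under SeqPhragm\'en, the voters in $S$ buy the members of $O$ first, finishing at
time $\frac{\ell-1}{|S|}$. A block then needs a further $\frac r{|S|}$ units of
time to buy its own candidate, so no $d_j$ is bought before time $\frac t{|S|}$.
The last member of $Z$ is bought at time $\frac{k+1-\ell}{n-|S|}$, which is less
than $\frac{t}{|S|}$ because $\sigma<\varphi_\ell(t)$. Hence the output is $W$.

Under Droop MES, a member of $O$ costs each voter in $S$ the amount
$\frac{\gamma}{|S|}$, and $d_j$ costs each voter in its block the larger amount
$\frac{r\gamma}{|S|}$. So $d_j$ can be bought only after all of $O$, which requires
$|S|\ge t\gamma$. This is impossible, as $\gamma>\frac n{k+1}$.

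Finally, suppose that every voter in $S'$ approves more members of $T'$ than of
$W$. Then $S'\subseteq S$. If $S'$ meets $h\ge1$ blocks, then $|T'|\ge\ell-1+h$.
Since $h\le r$, we have
\[
|S'|\le\frac hr\cdot\frac{tn}{k+1}
=\Bigl(h+\frac hr(\ell-1)\Bigr)\frac n{k+1}\le\frac{|T'|\,n}{k+1}.
\]
Thus $W$ is in the Droop core. \qed
\end{proof}

For $t>\ell\ge2$ we have $M^\dagger(\ell,t)<t$, and hence
$q^\dagger(\ell,t)<\varphi_\ell(t)$. So if $k\ge2$, neither priceability nor the
Droop core implies $q^\dagger$-FPJR, let alone $q^*$-FPJR.

Our second example shows that MMS is not optimal in the range left open by
Corollary~\ref{cor:mms}.

\begin{proposition}\label{prop:mms}
MMS does not satisfy $q^*$-FPJR, even for $k=3$.
\end{proposition}

\begin{proof}
The candidates are $a,b,c,v,z_1,z_2$, and there are $47$ voters. For each of the
three pairs $P\subseteq\{a,b,c\}$, four voters approve $P$ and four voters approve
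$P\cup\{v\}$. Let $S$ consist of these $24$ voters. In addition, five voters
approve $\{v,z_1,z_2\}$, nine approve $\{z_1\}$, and nine approve $\{z_2\}$.

By Lemma~\ref{lem:completion}, we can trace MMS using scores. Initially, $v$ has
score $17$, each of $a,b,c$ has score $16$, and each $z_j$ has score $14$, so $v$
is selected. Next, each $z_j$ has score $\min\{14,\frac{26}2\}=13$, while each of
$a,b,c$ has score at most $\frac{25}2$. By symmetry, we may assume that $z_1$ is
selected. Then $z_2$ has score
$\min\{14,\frac{26}2,\frac{23}2,\frac{35}3\}=\frac{23}2$, while each of $a,b,c$
has score at most $\frac{34}3<\frac{23}2$. The output is therefore
$W=\{v,z_1,z_2\}$.

The group $S$ backs $(2,\{a,b,c\})$, and $|S|=24>\frac{47}{2}=q^*(2,3)\cdot n$.
However, $W_S=\{v\}$. \qed
\end{proof}

\end{document}
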